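# Beyond the Hessian: Optimal Rates for Kernel Logistic Regression without a Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of fast rates for self-concordant losses measures the difficulty of a learning task through the Hessian of the risk at its minimizer. It does not apply when no minimizer exists, for instance when the log-odds are rougher than the kernel or the classes are separable. Beugnot, Mairal and Rudi [1] asked what should play the role of the covariance operator in that case. We answer this question for the logistic loss. We introduce an operator defined by a fixed-point equation, and prove that it controls the Hellinger risk of the ordinary Tikhonov estimator. The bound holds for every distribution, sample size and regularization level, with an absolute constant. It gives the least squares rates for all source exponents in $(-1/2,0]$, with no boundedness or embedding assumption. It also shows that the estimator pays only for the dimension of the decision boundary. With an isotropic Sobolev kernel, both logistic regression and the support vector machine learn a noiseless $\beta$-Hölder boundary in dimension $d$ at the minimax rate $n^{-\beta/(\beta+d-1)}$. Logistic regression is moreover minimax optimal at every signal strength, from bounded log-odds to separable classes.

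## 1 Introduction

We observe $n$ independent pairs $(x_i,y_i)$ drawn from a distribution $\rho$ on $\mathcal X\times\{-1,1\}$, and we look for a predictor in a separable reproducing kernel Hilbert space $\mathcal H$. With the logistic loss $\ell(z)=\log(1+e^{-z})$, the expected and empirical risks are
$$
L(\theta)=\mathbb E\,\ell(Y\theta(X)),\qquad \hat L(\theta)=\frac1n\sum_{i=1}^n\ell(y_i\theta(x_i)).
$$
We ask how fast the Tikhonov-regularized minimizer of $\hat L$ learns the conditional law of $Y$.

For least squares, the answer is read from the covariance operator, through source and capacity conditions [4]. Self-concordance [3] carries this analysis over to the logistic loss, with the Hessian of $L$ at its minimizer in place of the covariance operator [2]. The Hessian gives little weight to confidently classified points, so it can describe an easier problem than the covariance operator does.

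This approach needs a minimizer in $\mathcal H$, and enough data for a quadratic approximation to hold around it. Both requirements fail for very confident classifiers, where the gain should be largest. Beugnot, Mairal and Rudi [1] leave the removal of the first assumption as an open direction, and identify the missing ingredient as an analogue of the covariance operator.

We provide this operator for the logistic loss. It weights each point according to its margin minus a predictive variance, and that variance is itself computed from the operator. Our main result is an oracle inequality in terms of the associated degrees of freedom. We deduce rates for targets outside $\mathcal H$, and matching upper and lower bounds for smooth decision boundaries.

## 2 Background and Preliminaries

### 2.1 Definitions: Estimator and Loss Function

Write $\theta(x)=\langle\theta,\Phi(x)\rangle$ and $\sigma(z)=1/(1+e^{-z})$. Our only standing assumption is $\mathbb E\|\Phi(X)\|^2<\infty$. The log-odds $f^\star:\mathcal X\to[-\infty,\infty]$ are defined by $\mathbb P(Y=1\mid x)=\sigma(f^\star(x))$, and $L^\star=L(f^\star)$ is the Bayes risk.

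**Definition 1 (Tikhonov estimator).** For $\lambda>0$,
$$
\hat\theta_\lambda=\arg\min_{\theta\in\mathcal H}\ \hat L(\theta)+\tfrac\lambda2\|\theta\|^2 .
$$
The support vector machine $\hat\theta^{\rm svm}_\lambda$ is defined in the same way with the loss $(1-z)_+$.

We measure errors with the Hellinger distance:
$$
\mathrm{hel}^2(a,b)=\sum_{y=\pm1}\Big(\sqrt{\sigma(ya)}-\sqrt{\sigma(yb)}\Big)^2,\qquad \mathrm{Hel}^2(f,g)=\mathbb E\,\mathrm{hel}^2(f(X),g(X)).
$$

**Remark 1 (Other risks).** We always have $\mathrm{Hel}^2(f,f^\star)\le L(f)-L^\star$. A converse holds after clipping, because the Kullback–Leibler divergence $\mathrm{KL}(p\|q)$ is at most $2+\log\sup(p/q)$ times the squared Hellinger distance [21]. Clipping $f$ at $\pm\log n$ gives an excess logistic risk of at most $(2+\log(n+1))(2\,\mathrm{Hel}^2(f,f^\star)+4/n)$. If $|f^\star|\le c$, clipping at $\pm c$ gives at most $(3+c)\,\mathrm{Hel}^2(f,f^\star)$. For noiseless labels, the error $\mathrm{err}(f)=\mathbb P(Yf(X)\le0)$ is at most $2\,\mathrm{Hel}^2(f,f^\star)$.

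### 2.2 Source and Capacity Conditions

The covariance operator and the Hessian are
$$
T=\mathbb E[\Phi(X)\otimes\Phi(X)],\qquad H(\theta)=\mathbb E[\ell''(\theta(X))\,\Phi(X)\otimes\Phi(X)].
$$
When $f^\star\in\mathcal H$, write $H=H(f^\star)$. The source condition of [1, 2] reads $f^\star=H^ru$ with $r\ge0$, and the capacity bound reads $\operatorname{Tr}H(H+\lambda)^{-1}\le S\lambda^{-1/\alpha}$. For least squares, rougher targets correspond to $r\in(-1/2,0)$. With the Hessian, this extension gives no rate at all.

**Proposition 1 (The Hessian is not enough).** Let $r<0$, $\alpha>1$, $\mathcal X=\mathbb N$ and $\Phi(j)=e_j\in\ell^2$. For every $n$ and every estimator $\hat f$, there is a distribution satisfying both conditions with $\|u\|\le1$ and $S=1$, for which $\mathbb E\,\mathrm{Hel}^2(\hat f,f^\star)\ge1/8$. Here $H^r$ is taken on the range of $H$.

We now define the replacement. For a positive semidefinite trace-class operator $A$, let
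$$
v_A(x)=\tfrac1n\big\langle\Phi(x),(A+\lambda)^{-1}\Phi(x)\big\rangle,\qquad \kappa(A)=\log\det(I+A)-\operatorname{Tr}A(I+A)^{-1}.
$$

**Definition 2 (Local degrees of freedom).** For $\theta\in\mathcal H$, $\lambda>0$ and sample size $n$,
$$
\mathrm{Df}_\lambda(\theta)=\inf_{A\succeq0}\Big\{\kappa(A/\lambda)+n\,\mathbb E\big[\ell\big(|\theta(X)|-v_A(X)\big)-\ell\big(|\theta(X)|\big)\big]\Big\}. \tag{1}
$$

**Proposition 2 (The local covariance operator).** The equation
$$
A=\mathbb E\big[\sigma\big(v_A(X)-|\theta(X)|\big)\,\Phi(X)\otimes\Phi(X)\big] \tag{2}
$$
has a solution, and every solution attains the infimum in (1). Moreover:

1. $\mathrm{Df}_\lambda(\theta)\le\log\det(I+T/\lambda)$.
2. If $\|\Phi\|\le R$ and $\lambda\ge R^2/n$, then $\mathrm{Df}_\lambda(\theta)\le7\log\det(I+H(\theta)/\lambda)$.

**Remark 2.** The number $v_A(x)$ is the variance at $x$ of a Gaussian with precision $n(A+\lambda)$. When it is bounded, the weight in (2) is comparable to $\ell''(\theta(x))$, and we recover the Hessian. In general, a point is discounted only once its margin exceeds this variance. Applications never require solving (2), since any trial operator in (1) gives an upper bound.

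### 2.3 Previous Results

**Self-concordant losses.** Following Bach [3], Marteau-Ferey et al. [2] obtain the rate $n^{-\alpha(2r+1)/(1+\alpha(2r+1))}$ for $0\le r\le1/2$. Beugnot et al. [1] propose iterated Tikhonov regularization for $r>1/2$. Both works assume a minimizer and impose conditions linking $n$ and $\lambda$. We do not use their theorems. Sharp finite-dimensional results are known for Gaussian and similar designs [22].

**Targets outside $\mathcal H$.** For least squares, this regime is treated in [5] under an embedding assumption. General losses are covered by bounds based on the entropy of balls of $\mathcal H$ [6, 7, 8]. Bounds involving $T$ or the kernel matrix are known for two improper predictors: the sample minmax predictor when $\lambda\gtrsim R^2/n$ [9], and Bayesian mixtures [10]. These measures of capacity are global. They do not see where the decision boundary lies.

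**Smooth boundaries.** The rate $n^{-\beta/(\beta+d-1)}$ is the classical benchmark for sets with a $\beta$-smooth boundary [11, 12]. It is attained by methods that fit the boundary directly, and related rates are known for deep networks [13]. Guarantees for support vector machines, such as [14, 15], use the distribution of mass and noise near the boundary but not its higher smoothness. Paccolat, Spigler and Wyart [16] predicted the exponent $(d-1+\xi)/(3d-3+\xi)$ by a scaling argument and simulations, for support vector classification of flat or spherical boundaries with a kernel whose singularity has order $\xi$. We know of no earlier proof that a standard kernel classifier attains either rate.

## 3 Main Result

**Theorem 1 (Oracle inequality for the Tikhonov estimator).** For every distribution $\rho$, every $n\ge1$ and every $\lambda>0$,
$$
\mathbb E\,\mathrm{Hel}^2(\hat\theta_\lambda,f^\star)\le1400\,\inf_{\theta\in\mathcal H}\Big\{L(\theta)-L^\star+\lambda\|\theta\|^2+\frac{\mathrm{Df}_\lambda(\theta)}n\Big\}.
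$$

**Range of validity.** The estimator is neither clipped nor modified. The log-odds may be infinite, and $\lambda$ may be far smaller than $1/n$. When $f^\star\in\mathcal H$ and $\lambda\ge R^2/n$, Proposition 2 gives a bound in terms of the Hessian at the optimum, with no further condition on $n$ and no factor exponential in $\|f^\star\|$.

**Targets outside $\mathcal H$.** Let $\mathsf K$ be the integral operator of the kernel on $L^2(\rho_X)$.

**Corollary 1.** Assume that $f^\star=\mathsf K^{r+1/2}u$ with $r\in(-1/2,0]$, and that $\operatorname{Tr}T(T+t)^{-1}\le St^{-1/\alpha}$ for all $t>0$. Then $\lambda=n^{-\alpha/(1+\alpha(2r+1))}$ gives, for every $n$,
$$
\mathbb E\,\mathrm{Hel}^2(\hat\theta_\lambda,f^\star)\le1400\,\big(\|u\|_{L^2}^2+\alpha S\big)\,n^{-\frac{\alpha(2r+1)}{1+\alpha(2r+1)}} .
$$

This is the least squares exponent. The corollary uses only the global bound of Proposition 2. The local nature of (1) is what yields the results of Section 3.2.

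**Support vector machines.** The same quantity controls the hinge loss.

**Theorem 2.** For every $\rho$, $n\ge1$ and $\lambda>0$, with $L$ still denoting the logistic risk,
$$
\mathbb E\,\mathrm{err}(\hat\theta_\lambda^{\rm svm})\le29\,\inf_{\theta\in\mathcal H}\Big\{L(\theta)+\lambda\|\theta\|^2+\frac{\mathrm{Df}_\lambda(\theta)}n\Big\}.
$$

### 3.1 Sketch of the proof

Fix a comparator $\theta$ and an operator $A$.

**Controlling the midpoint.** We perturb $(\hat\theta_\lambda+\theta)/2$ by a Gaussian with precision $2n(A+\lambda)$. Convexity lets us charge the whole perturbation to $\theta$, where its cost is deterministic. An information inequality then controls the midpoint, together with the empirical Bregman divergence between $\theta$ and $\hat\theta_\lambda$. The inequality is that of Zhang [17], and Gaussian comparison measures are used as in [10]. Equation (2) resembles the stationarity condition of variational Gaussian inference [18].

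**Counting influential observations.** Where $|\theta(x)|$ is large, the midpoint can be accurate although $\hat\theta_\lambda(x)$ has the wrong sign. We treat such points by leaving one out, as is classical for support vector machines [19]. The difficulty is that removing one observation can change other predictions by a large amount, so the Hessian is not stable.

The key observation is that predictions do remain stable at points whose curvature is larger than that of the removed point. We therefore order the influential observations by decreasing curvature. Each one multiplies a determinant by a fixed factor, as in the analysis of the second-order perceptron [20]. A tangent inequality then bounds this determinant by (1) and the Bregman divergence.

### 3.2 Smooth decision boundaries

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $\mathcal H$ be the Sobolev space $H^s$ with $s>d/2$, under any equivalent Hilbert norm. This covers the Matérn kernels. Assume that $X$ has a density bounded by a constant $C_0\ge1$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$, $s$, the norm, $C_0$ and, where present, $\beta$.

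**Theorem 3 (Hölder boundaries).** Let $\beta\ge1$ and
$$
\max(\beta+\tfrac12,\tfrac d2)<s<\tfrac{d(\beta+1)}2 .
$$
Suppose that $Y=\operatorname{sign}(X_d-b(X_1,\dots,X_{d-1}))$, where $b$ has $\beta$-Hölder norm at most $C_0$. With $\lambda=n^{-1-(2s-d)/(\beta+d-1)}$,
$$
\mathbb E\,\mathrm{err}(\hat\theta_\lambda)+\mathbb E\,\mathrm{err}(\hat\theta^{\rm svm}_\lambda)\lesssim n^{-\frac{\beta}{\beta+d-1}} .
$$
No estimator has a smaller worst-case error on this class, up to a constant factor.

The interval for $s$ is nonempty for every $\beta\ge1$ and $d\ge2$. Next, we let the noise level vary.

**Definition 3 (Regular boundary).** A function $g$ is regular down to scale $t_0$ if, for every $t\in(0,1]$ with $t\ge t_0$, the set $\{|g|\le t\}$ can be covered by $C_0t^{1-d}$ balls of radius $t$.

For $M\in[1,\infty]$, let $\mathcal P(M)$ be the class of distributions with $f^\star=Mg$, where $\|g\|\le C_0$ and $g$ is regular down to scale $0$. The case $M=\infty$ means $Y=\operatorname{sign}g(X)$. Set
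$$
\bar M=\min\Big\{M,\ n^{\frac{2s-1}{2s+2d-3}}\Big\},\qquad
\varepsilon(n,M)=\frac1n\max\Big\{\big(n^d\bar M^{2(d-s)}\big)^{\frac1{2s+d}},\ (n\bar M)^{\frac{d-1}{2s+d-2}}\Big\}.
$$

**Theorem 4 (Optimal rates at every signal strength).** Assume also that $s\ge3/2$, which is automatic for $d\ge3$, and that $C_0$ is large enough. For all $n\ge1$ and $M\in[1,\infty]$, with $\lambda=\varepsilon(n,M)/\bar M^2$,
$$
\sup_{\mathcal P(M)}\mathbb E\,\mathrm{Hel}^2(\hat\theta_\lambda,f^\star)\ \asymp\ \inf_{\hat f}\sup_{\mathcal P(M)}\mathbb E\,\mathrm{Hel}^2(\hat f,f^\star)\ \asymp\ \varepsilon(n,M).
$$
For $M=\infty$, the same holds for the classification error of both $\hat\theta_\lambda$ and $\hat\theta_\lambda^{\rm svm}$.

**Three regimes.** At $M=1$ we recover the usual rate $n^{-2s/(2s+d)}$. As $M$ grows, the noisy layer around the boundary becomes thinner than the resolution of the estimator. The problem then behaves like regression in dimension $d-1$ with smoothness $s-1/2$. Finally the noise becomes negligible, and the rate is $n^{-(2s-1)/(2s+2d-3)}$.

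**Comparison with margin bounds.** At margin $t$, covering the unit ball of $\mathcal H$ gives a bound of order $t+t^{-d/s}/n$, hence the exponent $s/(s+d)$. The exponent above is strictly larger for every $s>d/2$. For $s=(d+\xi)/2$ it equals the exponent predicted in [16], which is therefore attained by the soft-margin classifier and is minimax optimal. For the Laplace kernel it is $d/(3d-2)$.

## 4 Conclusion

The operator (2) extends the local analysis of kernel logistic regression to problems with no minimizer. It behaves like the Hessian under strong regularization and is always dominated by the covariance operator. It is precise enough to show that an isotropic kernel attains the minimax rates for smooth boundaries.

Several questions remain. Our bounds hold in expectation and concern binary classification, so other self-concordant losses are not covered. The bias term does not exploit exponents $r>0$, which are the subject of [1, 2]. The boundary theorems also leave open the case of label noise that stays at a constant level far from the boundary.

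# Appendix

## A Settings, notations and basic results

Fix $\theta\in\mathcal H$ and a trace-class $A\succeq0$. Write
$$
\nu=n\lambda,\qquad B=A/\lambda,\qquad v(x)=v_A(x)=\tfrac1\nu\langle\Phi(x),(I+B)^{-1}\Phi(x)\rangle,
$$
$$
\Gamma(x)=\ell(|\theta(x)|-v(x))-\ell(|\theta(x)|),\qquad
\mathcal E=L(\theta)-L^\star+\lambda\|\theta\|^2+\frac{\kappa(B)}n+\mathbb E\,\Gamma(X).
$$
A subscript $i$ on $\Phi$, $v$ or $\Gamma$ denotes evaluation at $x_i$. Since $\ell$ is convex and $\ell'(z)=-\sigma(-z)$,
$$
0\le\Gamma\le v\,\sigma(v-|\theta|)\le v\min(1,e^{v-|\theta|}). \tag{3}
$$
Concavity of $\log\det$ gives, for every trace-class $W\succeq0$,
$$
\log\det(I+W)\le\kappa(B)+\operatorname{Tr}(I+B)^{-1}W, \tag{4}
$$
with equality at $W=B$.

Define the Bregman divergence
$$
D(a,z)=\ell(a)-\ell(z)-\ell'(z)(a-z)=\int_z^a(a-t)\ell''(t)\,dt .
$$
It satisfies $D(-a,-z)=D(a,z)$. The self-concordance inequality $|\ell'''|\le\ell''$ gives $\ell''(z+t)\ge e^{-|t|}\ell''(z)$. Integrating twice as in [3], and then using $e^{-t}\ge(2-t)/(2+t)$ for $t\ge0$,
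$$
D(z+u,z)\ge\ell''(z)\big(e^{-|u|}+|u|-1\big)\ge\ell''(z)\frac{u^2}{2+|u|}. \tag{5}
$$

**Lemma 1 (Transferring curvature).** For $a,z\in\mathbb R$ and $v\ge0$,
$$
\ell''(z)\,v\le D(a,z)+\ell(|a|-v)-\ell(|a|).
$$

*Proof.* By symmetry, assume $a\ge0$. The right side equals $D(a-v,z)+\sigma(-z)v$. We conclude with $D\ge0$ and $\ell''(z)=\sigma(z)\sigma(-z)\le\sigma(-z)$. ∎

**Lemma 2 (From the midpoint to the endpoint).** For $a\ge0$ and $b\in\mathbb R$,
$$
\mathrm{hel}^2(a,b)\le9\,\mathrm{hel}^2\big(a,\tfrac{a+b}2\big)+2\sigma(-b)\mathbf 1\{b<a-2\}.
$$

*Proof.* If $b<a-2$, use $\mathrm{hel}^2(a,b)\le2|\sigma(-a)-\sigma(-b)|\le2\sigma(-b)$.

Otherwise, let $c=(a+b)/2$ and $\varphi(t)=\arctan e^{t/2}$, so that $\varphi'(t)=1/(4\cosh(t/2))$. We have $\mathrm{hel}(a,b)=2\sin(|\varphi(a)-\varphi(b)|/2)$, and hence
$$
0.9\,|\varphi(a)-\varphi(b)|\le\mathrm{hel}(a,b)\le|\varphi(a)-\varphi(b)|. \tag{6}
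$$
If $b\ge a$, then $|\varphi(b)-\varphi(c)|\le|\varphi(c)-\varphi(a)|$, because $\varphi'$ decreases on $[0,\infty)$. If $a-2\le b<a$, the same inequality holds with a factor $\sqrt e$, because $|(\log\varphi')'|\le1/2$ and $a-c\le1$. Finally, $(1+\sqrt e)/0.9<3$. ∎

**Lemma 3 (Counting by decreasing weight).** Let $J$ be a finite set of indices with weights $w_i>0$, and let $K>0$. Suppose that for each $i\in J$ there is $\delta_i\in\mathcal H$ with $|\delta_i(x_i)|=1$ and
$$
\nu\|\delta_i\|^2+\sum_{j\in J\setminus\{i\}:\ w_j\ge w_i}w_j\,\delta_i(x_j)^2\le Kw_i .
$$
Then $|J|\le(K+1)\big(\kappa(B)+\sum_{i\in J}w_iv_i\big)$.

*Proof.* Order $J$ by nonincreasing weight, and put $V_i=\nu I+\sum_{j\text{ before }i}w_j\Phi_j\otimes\Phi_j$. By Cauchy–Schwarz,
$$
1\le\langle\Phi_i,V_i^{-1}\Phi_i\rangle\,\langle\delta_i,V_i\delta_i\rangle\le Kw_i\langle\Phi_i,V_i^{-1}\Phi_i\rangle .
$$
Adding $w_i\Phi_i\otimes\Phi_i$ to $V_i$ therefore multiplies $\det(V_i/\nu)$ by at least $1+1/K$. Thus
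$$
\frac{|J|}{K+1}\le|J|\log(1+1/K)\le\log\det\Big(I+\frac1\nu\sum_{i\in J}w_i\Phi_i\otimes\Phi_i\Big).
$$
Now apply (4). ∎

## B Proof of Theorem 1

We must show that $\mathbb E\,\mathrm{Hel}^2(\hat\theta_\lambda,f^\star)\le1400\,\mathcal E$.

We may assume that $\mathcal H$ has finite dimension. Indeed, take an orthonormal eigenbasis of $B$ and project $\Phi$, $\theta$ and $B$ on its first $p$ vectors. As $p\to\infty$, the quantity $\mathcal E$ converges by dominated convergence, since $\ell$ is Lipschitz and $\Gamma\le\|\Phi\|^2/\nu$. For each sample, the strongly convex objectives converge uniformly on bounded sets, so their minimizers converge. The left side then converges because $\mathrm{hel}$ is bounded and continuous.

For $m\in\{n,n+1\}$ independent observations, let $\hat\theta_m$ minimize
$$
F_m(\vartheta)=\sum_{i=1}^m\ell(y_i\vartheta(x_i))+\frac\nu2\|\vartheta\|^2 .
$$
The value $\nu=n\lambda$ is the same in both cases, so $\hat\theta_n=\hat\theta_\lambda$. Put
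$$
\tilde\theta_m=\frac{\hat\theta_m+\theta}2,\qquad \Delta_m=\sum_{i=1}^mD(\theta(x_i),\hat\theta_m(x_i)).
$$

### B.1 Bounding the midpoint

**Proposition 3.** For $m\in\{n,n+1\}$, we have $\mathbb E\,\mathrm{Hel}^2(\tilde\theta_m,f^\star)+\mathbb E\Delta_m/m\le2\mathcal E$.

*Proof.* Write $\Lambda(f)=\sum_{i\le m}\ell(y_if(x_i))$.

**Information inequality.** For a fixed $f$,
$$
\mathbb E\,e^{-(\Lambda(f)-\Lambda(f^\star))/2}=\big(1-\mathrm{Hel}^2(f,f^\star)/2\big)^m\le e^{-m\,\mathrm{Hel}^2(f,f^\star)/2}.
$$
Divide by the right side and integrate over a deterministic law $P$. The Donsker–Varadhan formula and Jensen's inequality then give, for any sample-dependent law $Q$,
$$
m\,\mathbb E\int\mathrm{Hel}^2(f,f^\star)\,dQ(f)\le\mathbb E\Big[\int\Lambda\,dQ-\Lambda(f^\star)+2\,\mathrm{KL}(Q\|P)\Big]. \tag{7}
$$
Take $P=\mathcal N(\frac34\theta,\frac1{2\nu}I)$. Let $Q$ be the law of $\tilde\theta_m+Z$, where $Z\sim\mathcal N(0,\frac1{2\nu}(I+B)^{-1})$. Then $Z(x)$ has variance $v(x)/2$, and
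$$
2\,\mathrm{KL}(Q\|P)=\frac\nu2\|\hat\theta_m-\theta/2\|^2+\kappa(B). \tag{8}
$$

**Empirical term.** By convexity, $\Lambda(\tilde\theta_m+Z)\le\frac12\Lambda(\hat\theta_m)+\frac12\Lambda(\theta+2Z)$. The function $a\mapsto\mathbb E_Z\ell(a+2Z(x))-\ell(a)$ is even, because $\ell(-z)=\ell(z)+z$ and $Z$ is symmetric. Jensen's inequality also gives
$$
\mathbb E_Z\,\ell(|a|+2Z(x))\le\log\big(1+e^{-|a|}\,\mathbb E_Ze^{-2Z(x)}\big)=\ell(|a|-v(x)).
$$
Hence $\mathbb E_Z\Lambda(\theta+2Z)\le\Lambda(\theta)+\sum_i\Gamma_i$.

Since $\nabla\Lambda(\hat\theta_m)=-\nu\hat\theta_m$,
$$
\Lambda(\theta)-\Lambda(\hat\theta_m)=\Delta_m+\nu\|\hat\theta_m-\theta/2\|^2-\frac\nu4\|\theta\|^2 .
$$
The random norm cancels with the one in (8), which leaves
$$
\int\Lambda\,dQ+2\,\mathrm{KL}(Q\|P)\le\Lambda(\theta)-\frac{\Delta_m}2+\frac\nu8\|\theta\|^2+\frac12\sum_i\Gamma_i+\kappa(B).
$$
As $m\ge n$, the right side of (7) is at most $m\mathcal E-\mathbb E\Delta_m/2$.

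**Removing the perturbation.** For each $x$, with probability at least $1/2$, adding $Z(x)$ moves $\tilde\theta_m(x)$ away from $f^\star(x)$ or leaves it unchanged. On that event the Hellinger distance does not decrease. The left side of (7) is therefore at least $\frac m2\mathbb E\,\mathrm{Hel}^2(\tilde\theta_m,f^\star)$. ∎

### B.2 Bounding the leave-one-out errors

For $\vartheta\in\mathcal H$, define
$$
G(\vartheta;x,y)=\sigma(-y\vartheta(x))\,\mathbf 1\{y\theta(x)\ge0,\ y\vartheta(x)<y\theta(x)-2\}\in[0,1].
$$

**Proposition 4.** For a fresh pair $(X,Y)$, we have $\mathbb E\,G(\hat\theta_n;X,Y)\le147\,\mathcal E$.

*Proof.* Let $m=n+1$. Let $F^{-i}$ be $F_m$ without its $i$-th loss, and let $\hat\theta^{-i}$ be its minimizer. By exchangeability, the quantity to bound equals $\frac1m\mathbb E\sum_iG_i$, where $G_i=G(\hat\theta^{-i};x_i,y_i)$. Write
$$
a_i=y_i\theta(x_i),\quad z_i=y_i\hat\theta_m(x_i),\quad z_i'=y_i\hat\theta^{-i}(x_i),\quad w_i=\ell''(z_i),\quad D_i=D(a_i,z_i).
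$$
If $z_i>-1$, then $\sigma(z_i)\ge1/4$, so $\sigma(-z_i)\le4w_i$. Let
$$
J=\{i:\ z_i>-1,\ z_i-z_i'\ge1\}.
$$

**Indices outside $J$.** Suppose $i\notin J$ and $G_i>0$, so that $a_i\ge0$ and $z_i'<a_i-2$.

- If $z_i\le-1$, then $D_i\ge\int_{-1}^0|t|\,\ell''(t)\,dt\ge\ell''(1)/2>1/30$.
- Otherwise $z_i-z_i'<1$, so $a_i-z_i>1$. Then (5) gives $D_i\ge w_i/e$, while $G_i\le\sigma(1-z_i)\le4ew_i$.

In both cases $G_i\le30D_i$.

**Indices in $J$.** For $i\in J$, let $\delta_i=(\hat\theta^{-i}-\hat\theta_m)/(z_i-z_i')$ and $u_j=y_j\delta_i(x_j)$, so that $u_i=-1$. The point $\hat\theta_m+\delta_i$ lies on the segment from $\hat\theta_m$ to the minimizer of $F^{-i}$. Hence $F^{-i}(\hat\theta_m+\delta_i)\le F^{-i}(\hat\theta_m)$. Since $\nabla F^{-i}(\hat\theta_m)=\sigma(-z_i)y_i\Phi_i$, this reads
$$
\sum_{j\ne i}D(z_j+u_j,z_j)+\frac\nu2\|\delta_i\|^2\le\sigma(-z_i)\le4w_i. \tag{9}
$$
Consider $j\ne i$ with $w_j\ge w_i$. The first inequality of (5), together with (9), gives $|u_j|\le5$. The second then gives $D(z_j+u_j,z_j)\ge w_ju_j^2/7$. Thus Lemma 3 applies with $K=28$. Combining it with Lemma 1,
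$$
|J|\le29\Big(\kappa(B)+\Delta_m+\sum_i\Gamma_i\Big).
$$

**Summing.** We obtain $\sum_iG_i\le59\Delta_m+29(\kappa(B)+\sum_i\Gamma_i)$. By Proposition 3, the expectation is at most $(118+29)\,m\mathcal E$. ∎

### B.3 Conclusion of the proof

Fix $x$ and choose $y_0\in\{\pm1\}$ with $y_0\theta(x)\ge0$. Then
$$
\tfrac12\le\sigma(y_0\theta(x))\le2\,\mathbb P(Y=y_0\mid x)+2\,\mathrm{hel}^2(\theta(x),f^\star(x)).
$$
Multiplying by $2G(\hat\theta_n;x,y_0)$ and using $0\le G\le1$,
$$
G(\hat\theta_n;x,y_0)\le4\,\mathbb E_{Y\mid x}G(\hat\theta_n;x,Y)+4\,\mathrm{hel}^2(\theta(x),f^\star(x)).
$$
Apply Lemma 2 with $a=y_0\theta(x)$ and $b=y_0\hat\theta_n(x)$, and integrate:
$$
\mathbb E\,\mathrm{Hel}^2(\theta,\hat\theta_n)\le9\,\mathbb E\,\mathrm{Hel}^2(\theta,\tilde\theta_n)+8\,\mathbb E\,G(\hat\theta_n;X,Y)+8\,\mathrm{Hel}^2(\theta,f^\star).
$$
We have $\mathrm{Hel}^2(\theta,f^\star)\le L(\theta)-L^\star\le\mathcal E$. Proposition 3 and the triangle inequality give $\mathbb E\,\mathrm{Hel}^2(\theta,\tilde\theta_n)\le6\mathcal E$. With Proposition 4, the right side is at most $1238\,\mathcal E$. A last triangle inequality gives
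$$
\mathbb E\,\mathrm{Hel}^2(\hat\theta_n,f^\star)\le(\sqrt{1238}+1)^2\mathcal E\le1400\,\mathcal E .
$$
Taking the infimum over $A$ and $\theta$ proves the theorem. ∎

## C Proof of Theorem 2

We keep the notation $a_i,z_i,z_i'$ of Section B.2, with the hinge loss in the objective $F=F_{n+1}$ and with minimizer $\hat\theta$. By exchangeability, it suffices to count the indices with $z_i'\le0$.

The optimality condition is $\nu\hat\theta=\sum_iw_iy_i\Phi_i$, where $w_i\in[0,1]$, with $w_i=1$ if $z_i<1$ and $w_i=0$ if $z_i>1$. Since $F(\hat\theta)\le F(\theta)$,
$$
\sum_iw_i=\nu\|\hat\theta\|^2+\sum_i(1-z_i)_+\le2F(\theta),\qquad \sum_iw_ia_i=\nu\langle\hat\theta,\theta\rangle\le2F(\theta). \tag{10}
$$
In particular, at most $4F(\theta)$ indices have $w_i>1/2$.

Let $J=\{i:w_i\le1/2,\ z_i'\le0\}$. If $w_i=0$, then $\hat\theta^{-i}=\hat\theta$ and $z_i'\ge1$. So every $i\in J$ has $w_i\in(0,1/2]$ and $z_i=1$. Define $\delta_i$ and $u_j$ as in Section B.2. The inequality $F^{-i}(\hat\theta+\delta_i)\le F^{-i}(\hat\theta)$ becomes
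$$
\sum_{j\ne i}\big[(1-z_j-u_j)_+-(1-z_j)_++w_ju_j\big]+\frac\nu2\|\delta_i\|^2\le w_i .
$$
Each bracket is nonnegative by convexity, and it is at least $w_j|u_j|$ when $j\in J$. If moreover $w_j\ge w_i$, then $|u_j|\le1$, so the bracket is at least $w_ju_j^2$. Lemma 3 with $K=2$ gives $|J|\le3(\kappa(B)+\sum_iw_iv_i)$.

Next, $w_iv_i\le w_ia_i+(v_i-a_i)_+$. Using $(-z)_+\le\ell(z)$,
$$
(v_i-a_i)_+\le(v_i-|a_i|)_++2(-a_i)_+\le\Gamma_i+3\ell(a_i).
$$
Also $(1-z)_+\le2\ell(z)$, so $F(\theta)\le2\sum_i\ell(a_i)+\frac\nu2\|\theta\|^2$. With (10), the number of leave-one-out errors is at most
$$
29\sum_i\ell(a_i)+5\nu\|\theta\|^2+3\kappa(B)+3\sum_i\Gamma_i .
$$
Divide by $n+1$, take expectations, and optimize over $A$ and $\theta$. ∎

## D Proofs for smooth decision boundaries

Set $\gamma=s-d/2$ and $N(h,t)=h^{-d}\max(h,t)$. Up to constants, $N(h,t)$ counts the cubes of side $h$ needed to cover a layer of thickness $t$. Since $d\ge2$,
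$$
2N(h,t)\le N(h/2,t)\le2^dN(h,t).
$$
To bound an $H^s$ norm with noninteger $s$, we interpolate between the two neighbouring integer orders.

### D.1 Degrees of freedom near a boundary

**Lemma 4 (Resolving one layer).** Let $t\in(0,2]$. Suppose that, for every $l\ge0$, the set $U\subset\mathcal X$ meets $\lesssim N(2^{-l},t)$ dyadic cubes of side $2^{-l}$. Then for every $h>0$ there is a finite-rank $B\succeq0$ such that
$$
\log\det(I+B)\lesssim N(h,t),\qquad \sup_{x\in U}\langle\Phi(x),(I+B)^{-1}\Phi(x)\rangle\le h^{2\gamma}.
$$

*Proof.* The feature map is bounded, so $B=0$ works when $h$ exceeds a constant. When $h$ lies between $1$ and that constant, we can use the operator built for $h=1$. So assume $h\le1$.

We use the following consequence of the Bramble–Hilbert lemma [23] and the Sobolev embedding. On a cube $Q\subset\mathcal X$ of side $\eta$, every $f\in\mathcal H$ is within $C\eta^\gamma\|f\|$ in supremum norm of a polynomial of degree less than $\lceil s\rceil$. Lagrange interpolation at a fixed unisolvent set, rescaled to $Q$, therefore has an error of the same order. Let $V_Q$ be the span of $\Phi$ at these nodes. Then $\dim V_Q\lesssim1$, and by duality $\operatorname{dist}(\Phi(x),V_Q)\lesssim\eta^\gamma$ for $x\in Q$.

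Let $\Pi_l$ be the orthogonal projection on the sum of the spaces $V_Q$, over the dyadic cubes of side at least $2^{-l}$ that meet $U$. Set $\Pi_{-1}=0$. Then $\operatorname{rank}\Pi_l\lesssim N(2^{-l},t)$, and $\|(I-\Pi_l)\Phi(x)\|^2\lesssim2^{-2\gamma l}$ on $U$. Define
$$
B=\sum_{l=0}^q2^{(2\gamma+1)(q-l)}(\Pi_l-\Pi_{l-1}).
$$
For $x\in U$,
$$
\langle\Phi(x),(I+B)^{-1}\Phi(x)\rangle\lesssim2^{-2\gamma q}+\sum_{l\le q}2^{-2\gamma l}\,2^{-(2\gamma+1)(q-l)}\lesssim2^{-2\gamma q}.
$$
Moreover,
$$
\log\det(I+B)\lesssim\sum_{l\le q}(1+q-l)\,2^{-(q-l)}N(2^{-q},t)\lesssim N(2^{-q},t).
$$
Choose $2^{-q}\asymp h$ with a small enough constant. ∎

**Proposition 5.** Let $M\ge1$ be finite, and let $\theta\in\mathcal H$ be such that $\theta/M$ is regular down to scale $1/M$. Let $h,v_0\in(0,1]$, $k=N(h,1/M)$ and $\nu=n\lambda=h^{2\gamma}/v_0$. Then
$$
\mathrm{Df}_\lambda(\theta)\lesssim k+\frac{nv_0}M+\log(2M)\,(\nu M)^{-d/(2\gamma)} .
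$$

*Proof.* Let $q=\lceil\log_2M\rceil$ and $t_j=2^j/M$. Put $U_j=\{|\theta|\le2^j\}$ for $0\le j<q$, and $U_q=\mathcal X$. Regularity gives $\mathbb P(X\in U_j)\lesssim t_j$.

Each $U_j$ satisfies the hypothesis of Lemma 4 with $t=t_j$. For cubes of side $\eta\ge t_j$, this follows from regularity at scale $\eta$. For smaller cubes, subdivide the cover at scale $t_j$. Let $B_j$ be the operator given by the lemma at resolution
$$
h_j=4^{-1/(2\gamma)}\min(2^jh,\ \eta_j),\qquad \eta_j=(2^j\nu)^{1/(2\gamma)},
$$
and let $B=\sum_jB_j$. Since $B\succeq B_j$,
$$
v(x)\le\tfrac14\min\big(2^{2\gamma j}v_0,\ 2^j\big)\quad\text{for }x\in U_j .
$$

**The loss term.** On $U_0$, inequality (3) gives $\Gamma\le v_0$. On $U_j\setminus U_{j-1}$ we have $|\theta|-v\ge2^{j-2}$, so $\Gamma\le v_0\,2^{2\gamma j}e^{-2^{j-2}}$. Summing over $j$ gives $\mathbb E\Gamma\lesssim v_0/M$.

**The determinant term.** The map $B\mapsto\log\det(I+B)$ is subadditive on positive operators. Hence
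$$
\kappa(B)\lesssim\sum_{j=0}^q\big[N(2^jh,t_j)+\eta_j^{1-d}+t_j\eta_j^{-d}\big].
$$
The first term equals $2^{-j(d-1)}k$. Since $\eta_j\ge2^{j/(2\gamma)}h$, the second sums to $\lesssim h^{1-d}\le k$. The third is geometric in $j$, with ratio $2^{1-d/(2\gamma)}$. If this ratio is less than $1$, its sum is $\lesssim h^{-d}/M\le k$. Otherwise its sum is at most $q+1$ times the last term, and that term is $\lesssim(\nu M)^{-d/(2\gamma)}$. ∎

### D.2 Proof of Theorem 3

Write $x=(x',x_d)$ and $\tau(x)=x_d-b(x')$. Let $h=n^{-1/(\beta+d-1)}$, $M=h^{-\beta}$ and $q=\lceil\log_2(1/h)\rceil$.

**A comparator.** Extend $b$ to $\mathbb R^{d-1}$ with a comparable Hölder norm. Let $b_l$ be its mollification at scale $2^{-l}$, using a smooth compactly supported kernel with vanishing moments up to order $\lceil\beta\rceil$. For every multi-index $j$,
$$
\|b-b_l\|_\infty\lesssim2^{-l\beta},\qquad \|\partial^j(b_l-b_{l-1})\|_\infty\lesssim2^{l(|j|-\beta)} .
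$$
Since $b$ is Lipschitz, we also have $\|\partial^jb_l\|_\infty\lesssim2^{l(|j|-1)}$ for $|j|\ge1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. For a large constant $K$, set
$$
g(x)=x_d-b_0(x')-\sum_{l=1}^q(b_l-b_{l-1})(x')\,\chi_l(x),\qquad \chi_l(x)=\chi\Big(\frac{2^l(x_d-b_l(x'))}K\Big).
$$
The $l$-th summand is supported on a set of volume $\lesssim2^{-l}$, and its derivatives of order $p$ are $\lesssim2^{l(p-\beta)}$. Its $H^s$ norm is therefore $\lesssim2^{l(s-\beta-1/2)}$. As $s>\beta+1/2$, we get $\|g\|\lesssim h^{\beta+1/2-s}$.

We also have $g-\tau=b-b_q+\sum_l(b_l-b_{l-1})(1-\chi_l)$. For $K$ large, $\chi_l(x)\ne1$ implies $2^{-l}<|\tau(x)|/K$. Since $\beta\ge1$, taking $K$ large enough gives
$$
|g-\tau|\le Ch^\beta+|\tau|/2 .
$$
Let $\theta=Mg$. Then $\operatorname{sign}(\tau)\,\theta\ge M|\tau|/2-C$, so $L(\theta)\lesssim1/M$. For $t\ge1/M$, the set $\{|g|\le t\}$ lies within distance $\lesssim t$ of the Lipschitz graph of $b$. So $g$ is regular down to scale $1/M$, with a possibly larger constant.

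**Upper bound.** The chosen $\lambda$ gives $\nu=h^{2\gamma}$. Apply Proposition 5 with $v_0=1$. Here $k=h^{1-d}=n/M$, and $\nu\|\theta\|^2\lesssim h^{2\gamma+1-2s}=k$. Moreover,
$$
(\nu M)^{-d/(2\gamma)}=k\,h^{\beta d/(2\gamma)-1}.
$$
The exponent of $h$ is positive because $s<d(\beta+1)/2$, and this absorbs the logarithm. Therefore
$$
L(\theta)+\lambda\|\theta\|^2+\mathrm{Df}_\lambda(\theta)/n\lesssim k/n=h^\beta .
$$
Theorems 1 and 2 and Remark 1 give the upper bound.

**Lower bound.** This part is classical [11]. Take $X$ uniform and $b=1/2+ch^\beta\sum_j\omega_j\psi_j$, where $\omega_j\in\{0,1\}$ and the $\psi_j$ are $\asymp h^{1-d}$ disjoint smooth bumps of width $h$. Changing $\omega_j$ changes the labels on a set of volume $\asymp c/n$, and nowhere else. For small $c$, this set contains no observation with probability at least $1/2$. Under a uniform prior on $\omega$, every estimator thus has error $\gtrsim h^{1-d}/n=h^\beta$. ∎

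### D.3 Proof of Theorem 4

**Choice of the resolution.** Let $h\in(0,1]$ be the unique solution of
$$
k^2=n\bar Mh^{2\gamma},\qquad k=N(h,1/\bar M). \tag{11}
$$
It exists by monotonicity and continuity. The second equation gives $h=\max\{(\bar Mk)^{-1/d},k^{-1/(d-1)}\}$. Substituting into the first gives $k=\max(k_1,k_2)=n\,\varepsilon(n,M)$, where
$$
k_1=\big(n^d\bar M^{2(d-s)}\big)^{1/(2s+d)},\qquad k_2=(n\bar M)^{(d-1)/(2s+d-2)} .
$$
We record three facts.

- **(a)** $k\bar M\le n$. If $h\ge1/\bar M$, then $k=k_2$, and the claim is equivalent to $\bar M^{2s+2d-3}\le n^{2s-1}$, which holds by definition of $\bar M$. If $h<1/\bar M$, then $k\bar M/n=\bar M^3h^{2s}\le1$, because $s\ge3/2$.
- **(b)** $k\ge k_2\ge\bar M^{2(d-1)/(2s-1)}$, again by definition of $\bar M$.
- **(c)** If $M>\bar M$, then $k_2\bar M=n$. By (a), $k=k_2=n/\bar M$. Then (11) gives $k=h^{1-d}$, so $h\ge1/\bar M$.

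**Upper bound.** Take $\theta=\bar Mg$. Then $\lambda\|\theta\|^2\lesssim k/n$. If $M=\bar M$, then $L(\theta)=L^\star$. Otherwise, the label disagrees with the sign of $\theta(x)$ with probability at most $e^{-|\theta(x)|}$. By regularity and (c),
$$
L(\theta)\le\mathbb E\big[(1+|\theta(X)|)e^{-|\theta(X)|}\big]\lesssim1/\bar M=k/n .
$$
Apply Proposition 5 with $\bar M$ and $v_0=k\bar M/n$, which is at most $1$ by (a). By (11), $h^{2\gamma}/v_0=k/\bar M^2=n\lambda$, as required. The first two terms of the bound both equal $k$. For the third,
$$
(\nu\bar M)^{-d/(2\gamma)}=k\,\big(\bar M^d/k^{2s}\big)^{1/(2\gamma)} .
$$
Since $4s(d-1)/(2s-1)>d$, fact (b) bounds the last factor by a negative power of $\bar M$, which absorbs the logarithm. Thus $\mathrm{Df}_\lambda(\theta)\lesssim k$. Theorem 1 gives the Hellinger bound. For $M=\infty$, Remark 1 and Theorem 2 give the bounds on the classification error.

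**Lower bound: construction.** Take $X$ uniform and write $\tau=x_d-1/2$. Pack $\asymp k$ disjoint cubes $Q_j$ of side $h$ in the slab $|\tau|\le\frac12\max(h,1/\bar M)$. When $h\ge1/\bar M$, they form one row centred on $\{\tau=0\}$. Let $\psi_j$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, supported inside $Q_j$ and equal to $1$ on the concentric cube of side $h/2$. For a small constant $c$, define
$$
g_\omega=\tau+c\,a\sum_j\omega_j\psi_j,\qquad a=h^\gamma/\sqrt k,\qquad \omega_j\in\{0,1\}.
$$
We have $\|\sum_j\omega_j\psi_j\|^2\lesssim kh^{-2\gamma}$, so $\|g_\omega\|\lesssim1$.

Also $a^2\le h^{2s-1}\le h^2$, so the perturbation is $\frac12$-Lipschitz for small $c$. Consequently, two points of $\{|g_\omega|\le t\}$ whose first $d-1$ coordinates are within distance $t$ have last coordinates within $5t$. This shows that $g_\omega$ is regular. All these distributions therefore belong to $\mathcal P(M)$ when $C_0$ is large enough.

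**Lower bound: distances.** Let $\zeta_j$ be the value of $\mathrm{Hel}^2$ between two models that differ only in $\omega_j$. It does not depend on the other coordinates. By (11), $a^2\bar M^2=k\bar M/n\le1$.

Suppose first that $M=\bar M$. The two log-odds are $M\tau$ and $M\tau+cMa\psi_j$, with $cMa\le1$. By (6),
$$
\zeta_j\asymp c^2M^2a^2\int\psi_j^2e^{-M|\tau|}\,dx\asymp c^2M^2a^2\,h^{d-1}\min(h,1/M)=\frac{c^2}n .
$$

Suppose now that $M>\bar M$. By (c), $a=1/\bar M$ and $ah^{d-1}=1/n$. We use $\mathrm{hel}^2(z,z')\le2|\sigma(z)-\sigma(z')|$ and the identity $\int_{\mathbb R}[\sigma(M(t+ca))-\sigma(Mt)]\,dt=ca$, which also holds for $M=\infty$. They give $\zeta_j\le2c/n$. Conversely, the set $\{\psi_j=1,\ -ca<\tau<0\}$ has volume $\gtrsim c/n$. On this set the two log-odds have opposite signs and differ by at least $c$. Hence $\zeta_j\gtrsim c^3/n$.

**Lower bound: conclusion.** Fix $c$ so that $n\zeta_j\le1/4$ in both cases. The laws of the sample under two neighbouring models then have squared Hellinger distance at most $1/4$, and total variation distance at most $1/2$. For any $\hat f$, its two losses restricted to $Q_j$ sum to at least $\zeta_j/2$. Averaging over $\omega$, as in Assouad's lemma [24], the risk is at least $\sum_j\zeta_j/8\gtrsim k/n$.

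For $M=\infty$, neighbouring models give opposite labels on a set of volume $\gtrsim1/n$. The same argument therefore applies to the classification error. ∎

## E Technical results

**Proof of Proposition 1.** Let $X$ be uniform on $\{1,\dots,2n\}$, and let $f^\star(j)=\omega_jM$ on this set, with signs $\omega_j$. On its range, the Hessian is $\mu I$ with $\mu=\ell''(M)/(2n)$. Thus
$$
\|u\|^2=2nM^2\mu^{2|r|},\qquad \operatorname{Tr}H(H+\lambda)^{-1}\le2n\mu^{1/\alpha}\lambda^{-1/\alpha}.
$$
Since $\mu$ decays exponentially in $M$, both conditions hold for large $M$. We may also assume that $\mathrm{hel}^2(M,-M)\ge1$.

Draw the signs uniformly. With probability at least $1/2$, the test point is absent from the sample. Its sign is then independent of the data, and the conditional expected loss is at least $\mathrm{hel}^2(M,-M)/4\ge1/4$. ∎

**Proof of Proposition 2.** Since $T$ is trace-class, the set $\{A:0\preceq A\preceq T\}$ is convex and compact in trace norm. The right side of (2) maps this set into itself, and it is continuous by dominated convergence. Schauder's theorem gives a solution.

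Let $A_\star$ be any solution, and write $\Gamma_A$ for the integrand in (1). Inequality (4) with $W=A_\star/\lambda$ gives, for every $A$,
$$
\kappa(A/\lambda)-\kappa(A_\star/\lambda)\ge\operatorname{Tr}A_\star(A_\star+\lambda)^{-1}-\operatorname{Tr}A_\star(A+\lambda)^{-1}.
$$
Convexity of $\ell$ and equation (2) give
$$
n\,\mathbb E[\Gamma_A-\Gamma_{A_\star}]\ge n\,\mathbb E\big[\sigma(v_{A_\star}-|\theta|)(v_A-v_{A_\star})\big]=\operatorname{Tr}A_\star(A+\lambda)^{-1}-\operatorname{Tr}A_\star(A_\star+\lambda)^{-1}.
$$
Adding the two inequalities shows that $A_\star$ is a minimizer.

For item 1, take $A=T$ and use $\Gamma\le v$. For item 2, take $A=H(\theta)$. Then $v\le1$, so (3) gives $\Gamma\le e\,v\,\sigma(-|\theta|)\le2e\,v\,\ell''(\theta)$. Hence
$$
n\,\mathbb E\Gamma\le2e\operatorname{Tr}A(A+\lambda)^{-1}\le2e\log\det(I+A/\lambda),
$$
and $1+2e<7$. ∎

**Proof of Corollary 1.** The function $f^\star$ minimizes the conditional risk, and $\ell''\le1/4$. Hence $L(\theta)-L^\star\le\|\theta-f^\star\|_{L^2}^2$. Since $0<2r+1\le1$, the spectral theorem gives
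$$
\min_{\theta\in\mathcal H}\big\{\|\theta-f^\star\|_{L^2}^2+\lambda\|\theta\|^2\big\}=\lambda\langle f^\star,(\mathsf K+\lambda)^{-1}f^\star\rangle_{L^2}\le\lambda^{2r+1}\|u\|_{L^2}^2 .
$$
By Proposition 2, for every $\theta$,
$$
\mathrm{Df}_\lambda(\theta)\le\log\det(I+T/\lambda)=\int_\lambda^\infty\operatorname{Tr}T(T+t)^{-1}\,\frac{dt}t\le\alpha S\lambda^{-1/\alpha}.
$$
Inserting both bounds in Theorem 1 completes the proof. ∎
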